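# One Negative Eigenvalue per Fault: Escaping Saddle Points without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-convex learning by $m$ machines that communicate over an asynchronous network with no server, where $f<m/3$ of the machines may be Byzantine. Deterministic consensus is impossible in this model. Existing algorithms use approximate agreement instead, and they guarantee only small gradients. We determine which second-order guarantees a deterministic protocol can give in dimension $d\ge f$. A protocol whose loss never rises appreciably can reach stationary points with at most $f$ significantly negative Hessian eigenvalues, and $f$ cannot be replaced by $f-1$. More generally, if the loss may rise on $B$ occasions, then $k$ negative eigenvalues are attainable if and only if $(k+1)(B+1)>f$. Our protocol tolerates adversarial errors in the derivatives and has polynomial complexity. The impossibility result needs only crash faults and arbitrarily small differences between the machines' losses. It also shows that naming a single common stationary point is already as hard as consensus.

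## 1 Introduction

In decentralized learning, several machines train a common model by exchanging messages directly. Removing the server removes a single point of failure, but the machines must then keep their copies of the model consistent. This is hardest when messages can be delayed arbitrarily and some machines are *Byzantine*, that is, controlled by an adversary. In such a network, no deterministic protocol achieves exact consensus, even if the only possible fault is one crash [12].

Learning does not appear to need exact consensus, since it is enough that the copies stay close. *Approximate agreement* keeps them close and can be solved deterministically [1, 10]. El-Mhamdi et al. [11] built a general theory of non-convex collaborative learning on a form of approximate agreement, and concluded that consensus is unnecessary. Their guarantee is a small gradient at a randomly selected iterate.

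A small gradient is often not enough. In low-rank matrix problems, for example, every local minimum may be global while the saddle points are poor solutions [14]. With a trusted server, saddle points can be escaped despite Byzantine workers [3, 21]. This leaves a basic question:

> *Which saddle points can a fault-tolerant decentralized learner escape without consensus?*

We know of no earlier positive or negative answer. There are two obstacles.

- **Averaging undoes escape.** Two machines may leave a saddle point in opposite directions. Both moves decrease the loss, but their average returns to the saddle. Choosing a common side is a consensus problem.
- **Soft decisions can drift uphill.** Machines that agree only approximately must make decisions that depend continuously on what they see. The adversary can then force partial steps. With inexact gradients, a partial step along negative curvature may increase the loss, and these increases can accumulate.

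### 1.1 Our Contributions

We answer the question for deterministic protocols. Informally, the *index* of a stationary point is the number of significantly negative eigenvalues of its Hessian, so approximate local minima have index zero. A *setback* is a period during which the loss of the iterates rises appreciably. A descent method has no setbacks, whereas a method that jumps between basins may have some.

**The protocol.** Our first result holds at the optimal resilience $m>3f$.

**Theorem 1 (Informal; see Sec. 4.2).** *If $(k+1)(B+1)>f$, then a deterministic protocol of polynomial complexity keeps the machines arbitrarily close and has at most $B$ setbacks. However long it runs, all but $O((B+1)/\epsilon^2)$ of its iterates have gradient norm at most $\epsilon$ and index at most $k$.*

Thus $B=0$ gives index $f$, and $B=f$ gives approximate local minima. The proof counts dimensions. We confine the derivatives on which the machines act to a finite union of $f$-dimensional simplices. At a saddle point of index greater than $k$, the perturbations that fail to escape form a set that is thin in $k+1$ directions. Trapping $B+1$ parallel copies of the method would therefore take $(k+1)(B+1)$ degrees of freedom, and the adversary has only $f$. One perturbation, fixed in advance and made public, works for every loss and every adversary.

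To prevent uphill drift, the machines descend on a surrogate of the loss. The surrogate admits new oracle answers only as the iterate moves away from the places where the old ones were obtained.

**The converse.** The condition in Theorem 1 is exact.

**Theorem 2 (Informal; see Sec. 4.2).** *Let $d\ge f$ and $(k+1)(B+1)\le f$. Every deterministic protocol with at most $B$ setbacks has an execution in which roughly a $1/(B+1)$ fraction of the iterates, or more, are not stationary points of index at most $k$. Moreover, in any deterministic protocol, any $f$ prescribed iterates can be forced to have large gradients.*

The last statement is also tight (Proposition 1). It shows that consensus can be avoided when the guarantee concerns most iterates, but not when it concerns one designated iterate.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_d$, with $\lambda_j=+\infty$ for $j>d$. Scalar functions act on symmetric matrices through their eigenvalues, and $A_+$ is the positive part of $A$. We set $[x]=\min\{1,\max\{0,x\}\}$.

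## 2 Related Work

| | Trusted server | Faults | Asynchronous | Guarantee |
|---|---|---|---|---|
| Yin et al. [21]; Allen-Zhu et al. [3] | yes | Byzantine | no | second-order |
| Daneshmand et al. [9]; Vlaski and Sayed [20] | no | none | no | second-order |
| Attiya and Schiller [4] | no | crash | yes | first-order |
| El-Mhamdi et al. [11] | no | Byzantine | yes | first-order |
| **This paper** | no | Byzantine | yes | optimal index |

*Table 1: Guarantees for distributed non-convex learning.*

**Escaping saddle points.** Jin et al. [16] showed that the starting points from which gradient descent stays near a saddle form a thin region. Yin et al. [21] extended this volume argument to adversarial gradient errors, and measured progress by distance moved. Our Lemma 3 is a version of that argument in higher codimension, made uniform over a family of inputs. Our lower bound uses shifted sinusoids, as does Proposition 1 of [21]. The surrogate is a mixture of the cubic models of Nesterov and Polyak [18].

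**Agreement problems.** In $K$-set agreement [8], the machines may decide on up to $K$ different inputs. With $f$ crashes this is possible for $K=f+1$ and impossible for $K\le f$ [5, 15, 19]. Our converse is a reduction from this problem. Running several instances so that faults cannot block them all is an idea from [2, 5].

Our agreement subroutine combines the $f+1$ proposers of [8] with reliable broadcast [6], a common-core exchange [7] and scalar approximate agreement [1]. Freitas et al. [13] use a similar combination to agree approximately on weights. Randomized protocols whose coins the adversary cannot predict can solve consensus [6] and so emulate a server. Our converse does not exclude them.

**Morse index bounds.** In critical point theory, a min-max over $f$-parameter families yields a critical point of index at most $f$ [17]. The case $B=0$ of our result is an algorithmic analogue, with faults in the role of parameters. The proofs do not use that theory.

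## 3 Problem Setup

There are $m$ machines, and every pair is joined by an authenticated channel. Every message between normal machines is eventually delivered, at a time chosen by the adversary. Time is measured in *rounds*, one round being the longest such delay. At most $f$ machines are Byzantine, where $1\le f<m/3$, and the others are *normal*. A machine *crashes* if it follows the protocol for a while and then stops. The adversary knows the protocol and the state of every machine. Machines compute with real numbers.

**Assumption 1.** The loss $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(0)-\inf F\le D$.

**Definition 1 (Inexact oracle).** Each normal machine can query any $w$ and receive a vector $g$ and a symmetric matrix $H$ with
$$\|g-\nabla F(w)\|\le\Delta_g,\qquad \|H-\nabla^2F(w)\|\le\Delta_H .$$
The errors are adversarial and may differ between machines and between queries.

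Section 5.2 explains how to obtain this oracle from data, and from gradients alone.

**Definition 2 (Stationarity).** A point $x$ is *$(\epsilon,\gamma,k)$-stationary* if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{k+1}(\nabla^2F(x))\ge-\gamma$.

The case $k=0$ is the usual notion of second-order stationarity.

**Definition 3 (Protocol).** In a protocol with *horizon* $T$ and *agreement* $\delta>0$, every normal machine $i$ eventually outputs iterates $x_i^1,\dots,x_i^T$. They satisfy $\|x_i^t-x_{i'}^t\|\le\delta$ for all normal $i,i'$ and all $t$. They also lie in a ball whose radius may depend in any way on the protocol and on the problem parameters.

The last condition holds, for instance, whenever the iterates are stored in a bounded number of bits.

**Definition 4 (Setbacks).** The number of *setbacks of height $\xi$* of a sequence $x^1,\dots,x^T$ is the largest number of pairwise disjoint integer intervals $\{s,\dots,t\}$ with $F(x^t)>F(x^s)+\xi$.

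## 4 The Simplex Newton Protocol

The machines coordinate through one subroutine, $\mathsf{Blend}$, which we construct in Section 5.1.

**Lemma 1 (Simplex agreement).** *Let $\mathcal X$ be a known subset of a normed space, and let $\eta,\zeta\in(0,1]$. Suppose every normal machine $i$ calls $\mathsf{Blend}$ with tolerance $\eta$, precision $\zeta$ and an input $z_i\in\mathcal X$, and these inputs are pairwise within $\eta$. Then within $O(\log(2f/\zeta))$ rounds every normal machine obtains a point $y_i$ such that:*

1. *$\|y_i-z_i\|\le2\eta$;*
2. *$\|y_i-y_{i'}\|\le\zeta$ for all normal $i'$;*
3. *$y_i$ is a convex combination of $f+1$ points of $\mathcal X$.*

The third property is the one that limits the adversary to $f$ degrees of freedom.

### 4.1 Algorithm

The protocol has a length parameter $r>0$. Put
$$\bar L=\max\{1,L/(\rho r)\},\qquad \bar D=D/(\rho r^3).$$
We describe it for the rescaled loss $F(rw)/(\rho r^3)$. Thus $\rho=r=1$ in this subsection, and $L,D$ stand for $\bar L,\bar D$. Set
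$$P=(B+1)(T+1),\qquad h=\frac1{6P},\qquad G=10+\sqrt{2LD}+LP .$$

Each machine runs $B+1$ *threads*, numbered $j=0,\dots,B$, for $P$ phases. A call to $\mathsf{Blend}$ handles one tuple, which contains a vector and a symmetric matrix for each thread. The norm of a tuple is the largest norm of its components. Let $\Lambda$ be the finite set of tuples whose entries are multiples of $h/(10d)$ and have absolute value at most $G$.

The protocol contains perturbations $p^0,\dots,p^B$, drawn once, independently and uniformly from the ball of radius $h$ in $\mathbb R^d$. It also uses two small numbers, an eigenvalue floor $\mu$ and the precision $\zeta$ of $\mathsf{Blend}$. Both are specified in Appendix A.

**Algorithm 1 (Simplex Newton).** Every thread starts at $w_0=0$ with clock $\tau_0=0$. In phase $n=0,\dots,P-1$, each machine does the following for all threads together. We omit the superscript $j$.

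1. **Query.** Call the oracle at $w_n$. Apply $\mathsf{Blend}$ to the answers, with tolerance $1/10$ and $\mathcal X$ the set of all tuples. Call the result $(g_n,H_n)$.

2. **Refresh the surrogate.** Let $\ell_0=1$, and let $\ell_n=1-1/\max\{1,S_{n-1}(w_n)\}$ for $n\ge1$. Define
$$
\begin{aligned}
C_n(w)&=F(w_n)+\langle g_n,w-w_n\rangle+\tfrac12(w-w_n)^\top H_n(w-w_n)+\|w-w_n\|^3,\\
\Phi_n(w)&=(1-\ell_n)\Phi_{n-1}(w)+\ell_nC_n(w),\\
S_n(w)&=(1-\ell_n)S_{n-1}(w)+\ell_n\|w-w_n\|^3 .
\end{aligned}
$$
Only derivatives of $\Phi_n$ are used, so the value $F(w_n)$ need not be known.

3. **Move to a simplex.** Round the entries of $(\nabla\Phi_n(w_n),\nabla^2\Phi_n(w_n))$ to the nearest multiples of $h/(10d)$. Apply $\mathsf{Blend}$ with tolerance $h/5$ and $\mathcal X=\Lambda$. Call the result $(b_n,A_n)$.

4. **Take a perturbed Newton step.** Set
$$M_n=\max\{A_n+4I,\ \mu\},\qquad \bar s_n=-M_n^{-1}(b_n+p),\qquad s_n=\frac{\bar s_n}{\max\{1,\|\bar s_n\|\}},$$
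where the maximum defining $M_n$ acts on eigenvalues. Let $w_{n+1}=w_n+s_n$.

5. **Advance the clock.** Let $\tau_{n+1}=\tau_n+c_n$, where
$$c_n=\max\big\{[\,2\|s_n\|-1\,],\ [\,\lambda_{k+1}(A_n)+5\,]\big\}.$$

**Output.** Let $W^j(u)$, for $0\le u\le P$, be the piecewise linear path with $W^j(n)=w_n^j$. Put
$$u^j(t)=\sum_{n=0}^{P-1}[\,t-\tau^j_{n+1}\,],\qquad \nu_j=\max_{l\le j}\tau_P^l,\qquad \nu_{-1}=0 .$$
For $t=1,\dots,T$, output
$$x^t=\sum_{j=0}^B\big([\nu_j-t]-[\nu_{j-1}-t]\big)\,W^j(u^j(t)).\tag{1}$$

We call a thread *stuck* in phase $n$ if $c_n<1$. This happens exactly when $\|s_n\|<1$ and $\lambda_{k+1}(A_n)<-4$. Formula (1) follows thread $0$ until its clock runs out, then moves to the next thread whose clock ran longer, and so on.

When $B=0$ and $k\ge f$, the single thread is never stuck, and (1) reduces to $x^t=w_{t-1}$. The iterates can then be released as they are computed. When $B\ge1$, they are released after the last phase.

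### 4.2 Convergence Guarantees

**Theorem 3 (Simplex Newton).** *Let $k,B\ge0$ be integers with $(k+1)(B+1)>f$. Let $r$ satisfy $\Delta_g\le\rho r^2/30$ and $\Delta_H\le\rho r/30$. Fix $T$, $\delta>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over $p^0,\dots,p^B$, Algorithm 1 with these perturbations is a deterministic protocol with horizon $T$ and agreement $\delta$ that has the following properties. For every loss satisfying Assumption 1, every execution and every normal machine:*

1. *all but $57(B+1)\bar L(\bar D+2)$ iterates are $(6\rho r^2,\,17\rho r,\,k)$-stationary;*
2. *there are at most $B$ setbacks of height $15\rho r^3$.*

*Each machine makes $(B+1)^2(T+1)$ oracle calls. The numbers of rounds, messages and matrix operations are polynomial in $m,d,B,T$ and $\log\big(\bar L(\bar D+2)(1+r/\delta)/\beta\big)$.*

The proof is in Appendix A. The adversary may choose the loss after seeing the perturbations.

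With $\epsilon=6\rho r^2$ small, the number of exceptional iterates is $O((B+1)LD/\epsilon^2)$. For $B=0$ this is the usual iteration bound for gradient descent. If $\Delta_H=O(\sqrt{\rho\Delta_g})$, we may take $\epsilon=O(\Delta_g)$ and $\gamma=O(\sqrt{\rho\Delta_g})$. Neither the permitted oracle error nor the setback height depends on $T$.

The next theorem allows unlimited computation and communication.

**Theorem 4 (Converse).** *Let $a>0$, $L\ge\rho a$ and $D\ge2f\rho a^3$, and let $\Delta_g,\Delta_H>0$ be arbitrary. Consider any deterministic protocol with horizon $T$ and agreement $\delta$ that tolerates $f$ crashes.*

1. *Suppose $(k+1)(B+1)\le\min\{f,d\}$ and $\delta\le a/(2\sqrt{k+1})$. Then for some loss and some execution, a normal machine has more than $B$ setbacks of height $\rho a^3$, or it has $\lfloor T/(B+1)\rfloor-1$ consecutive iterates of which none is $(\rho a^2/2,\,\rho a/2,\,k)$-stationary.*
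2. *Suppose $\delta\le a/2$, and fix any set of at most $\min\{f,d\}$ times. Then for some loss and some execution, a normal machine has $\|\nabla F(x^t)\|>\rho a^2/2$ at all of these times.*

The proof is in Appendix B. Taking $a=34r$ gives the following characterization.

**Observation 1.** *Let $d\ge f$, and fix $L,\rho,D$. For all sufficiently small $r$ and $\delta$, and any positive oracle errors allowed by Theorem 3, the guarantees of that theorem are achievable for every horizon if and only if $(k+1)(B+1)>f$.*

With a single time, part 2 says that no deterministic protocol can name one common stationary point, even for $d=f=1$. Its proof turns any protocol that always does so into a protocol for binary consensus. This is compatible with guarantees for a random iterate, as in [11], provided the adversary does not know which iterate will be selected.

The number $f$ in part 2 is also exact, as we prove in Appendix C.

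**Proposition 1.** *Under the conditions on $r$ in Theorem 3, for every $T$ and $\delta$ there is a deterministic protocol in which all but $f$ iterates of each normal machine are $(3\rho r^2,\,6\rho r,\,0)$-stationary.*

## 5 Implementing the Subroutines

### 5.1 Simplex Agreement

We use two known deterministic protocols, both valid for $m>3f$.

**Reliable broadcast [6].** A sender distributes a value, and each machine *echoes* at most one value from that sender. The following hold even if some normal machines decline to echo:

- If one normal machine delivers a value, then all normal machines deliver that same value within $O(1)$ rounds.
- Every delivered value was echoed by some normal machine.
- A value echoed by all normal machines is delivered within $O(1)$ rounds.

**Scalar approximate agreement [1].** Given inputs in the unit interval and a precision $\zeta'\le 1/2$, the normal machines produce outputs within $O(\log(1/\zeta'))$ rounds. The outputs differ by at most $\zeta'$, and they lie between the smallest and the largest normal input.

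Call machines $0,\dots,f$ the *committee*. In $\mathsf{Blend}$, machine $i$ proceeds as follows.

1. If it is on the committee, it reliably broadcasts $z_i$. In every committee member's broadcast, it echoes a value only if that value lies in $\mathcal X$ and is within $\eta$ of $z_i$.
2. Let $V_i$ be the growing set of members whose values it has delivered. It waits until $V_i\ne\emptyset$ and then performs two exchanges. In each exchange it sends the current $V_i$ to everyone, and waits until the sets received from $m-f$ machines in that exchange are contained in $V_i$.
3. For every member $j$, it runs scalar approximate agreement with precision $\zeta/(4f+4)$. Its input is $1$ if $j\in V_i$ and $0$ otherwise. Call the result $\alpha_j$.
4. It waits to deliver the value $\hat z_j$ of each member with $\alpha_j>0$, and returns $\sum_j\alpha_j\hat z_j/\sum_j\alpha_j$.

Machines keep serving earlier calls after they have moved on. We prove Lemma 1 for this protocol in Appendix D.

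### 5.2 The Oracle

**From gradients alone.** Take forward differences of the gradient oracle along the $d$ coordinate axes, with spacing $2\sqrt{\Delta_g/\rho}$. Each column of the resulting matrix has error at most $2\sqrt{\rho\Delta_g}$. After symmetrization, $d+1$ gradient queries therefore give $\Delta_H=2\sqrt{d\rho\Delta_g}$.

**From data.** Suppose that $F$ is a population loss and that each machine holds $N$ independent samples. To query $w$, a machine asks everyone for their empirical gradients at $w$ and waits for $m-f$ replies. It fills in the missing replies arbitrarily, so a fraction at most $\alpha=2f/m$ of the $m$ vectors is wrong.

Assume that the sample losses are smooth and have sub-Gaussian gradients, and that $\alpha\le1/4$. Theorem 5 of [21] then shows that, with probability $1-o(1)$, iterative filtering estimates $\nabla F$ with error
$$\Delta_g=\widetilde O\Big(\sqrt{\alpha/N}+\sqrt{d/(Nm)}\Big)$$
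uniformly over a ball, with logarithmic dependence on its radius. Algorithm 1 calls its oracle only within distance $Pr$ of the origin, so this estimate can be used in Theorem 3.

## 6 Conclusion

For deterministic asynchronous learning in dimension $d\ge f$, index $k$ is attainable with $B$ setbacks exactly when $(k+1)(B+1)>f$. A descent method therefore pays one negative eigenvalue for each fault that it tolerates.

Three questions remain. Our round complexity is polynomial but large, because the precision of each agreement has at least order $fd^2$ bits. The converse requires $d\ge(k+1)(B+1)$, so the trade-off in lower dimension is not determined. Finally, we do not know how quickly private randomness allows escape from a saddle point of a given index.

# Appendix

## A Proof of Theorem 3

We use the rescaled units of Section 4.1. Thus $\rho=r=1$, $L\ge1$ and $\Delta_g,\Delta_H\le1/30$, and $\delta$ stands for $\delta/r$. Since $P\ge2$, we have $h\le1/12$.

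Let $Q$ be the diameter of $\Lambda$ in the Euclidean norm on all entries, and set
$$Z=12fQ|\Lambda|\sqrt d/h,\qquad \mu=\beta Z^{-(f+1)} .$$
Because $|\Lambda|\le(20dG/h+1)^{(B+1)(d+d^2)}$, the number $\log(1/\mu)$ is polynomial in the quantities listed in the theorem.

The proof uses three lemmas. The first reduces the distributed execution to statements about a single machine.

**Lemma 2.** *There is a choice of $\zeta$ with $\log(1/\zeta)=O\big(P\log P+\log(dG(1+1/\delta)/\mu)\big)$ for which the following holds. Every normal machine finishes, the outputs agree to within $\delta$, and in every thread and phase*
$$\|g_n-\nabla F(w_n)\|\le\tfrac14,\qquad\|H_n-\nabla^2F(w_n)\|\le\tfrac14,\tag{2}$$
$$\|b_n-\nabla\Phi_n(w_n)\|\le h,\qquad\|A_n-\nabla^2\Phi_n(w_n)\|\le h.\tag{3}$$
*Moreover, the tuple $(b_n^j,A_n^j)_{j=0}^B$ lies in $\mathcal K$, the union of all convex hulls of $f+1$ points of $\Lambda$.*

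The second lemma is the only place where we use $(k+1)(B+1)>f$.

**Lemma 3.** *With probability at least $1-\beta$ over the perturbations, no tuple in $\mathcal K$ makes all $B+1$ threads stuck.*

The third lemma analyzes one thread.

**Lemma 4.** *Every thread that satisfies (2) and (3) has the following properties.*

1. *$F(W(u'))\le F(W(u))+15$ whenever $u\le u'$.*
2. *$W(u(t))$ is $(6,17,k)$-stationary for all but $56L(D+2)$ of the integers $t$ with $1\le t\le\tau_P$.*

Fix perturbations as in Lemma 3, and fix a normal machine. In each phase some clock advances by $1$. Hence $\nu_B\ge P/(B+1)=T+1$, and the nonnegative coefficients in (1) sum to $1$. All steps have length at most $1$, so $\|x^t\|\le P$.

Call $\lfloor\nu_0\rfloor,\dots,\lfloor\nu_{B-1}\rfloor$ the *cut points*. On an integer interval that contains no cut point, each $[\nu_j-t]$ is constantly $0$ or constantly $1$. On such an interval, therefore, $x^t=W^j(u^j(t))$ for a single $j$. For this $j$ we have $\nu_j>\nu_{j-1}$, and so $\tau_P^j=\nu_j>t$.

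The function $u^j$ is nondecreasing. By part 1 of Lemma 4, every setback of height $15$ must contain a cut point. There are thus at most $B$ disjoint setbacks. By part 2, the number of iterates that are not $(6,17,k)$-stationary is at most
$$B+56(B+1)L(D+2)\le57(B+1)L(D+2).$$

Finally, each machine makes $(B+1)P$ oracle calls and $2P$ calls to $\mathsf{Blend}$. The complexity bounds follow from Lemmas 1 and 2. Undoing the rescaling gives the theorem. ∎

### A.1 Accuracy of the Surrogate

The proofs of Lemmas 2 and 4 use the following estimates.

**Lemma 5.** *Suppose (2) holds up to phase $n$. Then $S_n(w_n)\le1$, and:*

1. *$F(w)\le\Phi_n(w)+1$ for every $w$;*
2. *$F(w)\le\Phi_n(w)-\frac13$ if $S_n(w)\ge1$;*
3. *$\Phi_n(w)\le F(w)+11$ if $\|w-w_n\|\le1$;*
4. *$\|\nabla\Phi_n(w_n)-\nabla F(w_n)\|\le4$ and $\|\nabla^2\Phi_n(w_n)-\nabla^2F(w_n)\|\le8$.*

*Proof.* We have $S_0(w_0)=0$, and $S_n(w_n)=\min\{1,S_{n-1}(w_n)\}$ for $n\ge1$. For some probability vector $\omega$,
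$$\Phi_n=\sum_{l\le n}\omega_lC_l,\qquad S_n(w)=\sum_{l\le n}\omega_l\|w-w_l\|^3 .$$
Write $x=\|w-w_l\|$. Taylor's theorem and (2) give
$$
\begin{aligned}
|C_l(w)-F(w)-x^3|&\le\tfrac14x+\tfrac18x^2+\tfrac16x^3,\\
\|\nabla C_l(w)-\nabla F(w)\|&\le\tfrac14+\tfrac14x+\tfrac12x^2+3x^2,\\
\|\nabla^2C_l(w)-\nabla^2F(w)\|&\le\tfrac14+x+6x .
\end{aligned}
$$
Let $\sigma=S_n(w)^{1/3}$. By Jensen's inequality, the $\omega$-averages of $x$ and $x^2$ are at most $\sigma$ and $\sigma^2$. At $w=w_n$ we have $\sigma\le1$, so averaging the last two bounds proves part 4. Averaging the first bound gives
$$|\Phi_n(w)-F(w)-\sigma^3|\le\tfrac14\sigma+\tfrac18\sigma^2+\tfrac16\sigma^3 .$$
Thus $\Phi_n(w)-F(w)\ge11/24$ when $\sigma\ge1$, and $\Phi_n(w)-F(w)\ge-3/8$ when $\sigma\le1$. This proves parts 1 and 2. If $\|w-w_n\|\le1$, Minkowski's inequality gives $\sigma\le2$, and part 3 follows. ∎

### A.2 Proof of Lemma 2

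We first bound how disagreement propagates. Suppose that all earlier $\mathsf{Blend}$ outputs of two machines have norm at most $G$ and differ by at most $\zeta$.

The matrix $M_n$ is the Frobenius projection of $A_n+4I$ onto $\{X:X\succeq\mu I\}$, so it is $1$-Lipschitz in the Frobenius norm. Inversion is $\mu^{-2}$-Lipschitz on that set, and projection onto the unit ball is $1$-Lipschitz. Hence corresponding steps differ by at most $\zeta_1=3\sqrt d\,G\zeta/\mu^2$, and corresponding points $w_n$ differ by at most $P\zeta_1$.

Let $E_n$ be the $\ell_1$ distance between the two machines' mixture weights $\omega$ after phase $n$, so that $E_0=0$. The number $\ell_n$ is a $1$-Lipschitz function of $S_{n-1}(w_n)$, and all distances $\|w_n-w_l\|$ are at most $P$. Therefore
$$E_n\le E_{n-1}+2\big(P^3E_{n-1}+6P^3\zeta_1\big),$$
which gives $E_n\le P^{O(P)}\zeta_1$.

The remaining quantities are the first two derivatives of $\Phi_n$ at $w_n$, the clocks and the outputs (1). They are Lipschitz functions of the weights, the points and the $\mathsf{Blend}$ outputs, with constants polynomial in $d$, $G$ and $P$. So the points, these derivatives and the outputs all differ by at most $\Gamma\zeta$, for a number $\Gamma=(dG/\mu)^{O(1)}P^{O(P)}$ that depends only on the parameters. Choose
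$$\zeta=\Gamma^{-1}\min\{\delta,\ h/(10L)\}.$$

We now use induction over the calls to $\mathsf{Blend}$. Note that $\|\nabla F(w_n)\|\le\sqrt{2LD}+LP$, since $\|w_n\|\le P$.

*The call in step 1.* The query points of normal machines differ by at most $h/(10L)$. Their oracle answers therefore differ by at most $2/30+h/10\le1/10$. Lemma 1 applies, and each output is within $1/5+1/30\le1/4$ of the true derivatives at that machine's own point. This is (2), and it implies that the output has norm at most $G$.

*The call in step 3.* By part 4 of Lemma 5, the unrounded tuple has norm at most $G-1$, so the rounded tuple lies in $\Lambda$. Rounding moves a tuple by at most $h/20$, and the unrounded tuples differ by at most $h/10$. The inputs are thus pairwise within $h/5$. By Lemma 1, each output lies in $\mathcal K$ and is within $2h/5+h/20\le h$ of the machine's unrounded tuple. This is (3), and again the output has norm at most $G$.

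After the last call, the iterates (1) differ by at most $\Gamma\zeta\le\delta$. ∎

### A.3 Proof of Lemma 3

If $k\ge d$, no thread is ever stuck, so assume $k<d$.

Parametrize each simplex of $\mathcal K$ by $f$ barycentric coordinates, and divide the parameter space into cubes of side $\mu/(fQ)$. This covers $\mathcal K$ by at most
$$|\Lambda|^{f+1}(2fQ/\mu)^f$$
pieces, each of Euclidean diameter at most $\mu$. Keep only the pieces that contain a tuple all of whose matrices have $\lambda_{k+1}<-4$. In each such piece, fix one such tuple $(b_*^j,A_*^j)_j$. These choices do not depend on the perturbations.

Suppose a tuple $(b^j,A^j)_j$ in the piece makes thread $j$ stuck, and drop the superscript. Then $\|s\|<1$, so $b+p=-Ms$. We also have
$$\|b-b_*\|\le\mu,\qquad\|M-(A+4I)_+\|\le\mu,\qquad\|(A+4I)_+-(A_*+4I)_+\|\le\mu .$$
The last bound holds because the positive part is $1$-Lipschitz in the Frobenius norm. It follows that
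$$\|p+b_*+(A_*+4I)_+s\|\le3\mu .$$
The range of $(A_*+4I)_+$ has codimension at least $k+1$. So $p$ lies within $3\mu$ of an affine subspace of codimension $k+1$ that depends only on the piece and on $j$.

Let $\kappa_n$ be the volume of the unit ball in $\mathbb R^n$, and recall that $\kappa_{n-1}/\kappa_n\le\sqrt n$. The probability that $p$ lies so close to the subspace is at most
$$\frac{(6\mu)^{k+1}\,\kappa_{d-k-1}\,h^{d-k-1}}{\kappa_d\,h^d}\le\Big(\frac{6\mu\sqrt d}{h}\Big)^{k+1}.$$

The $B+1$ perturbations are independent, $6\mu\sqrt d/h\le1$, and $(k+1)(B+1)\ge f+1$. By a union bound over the pieces, the probability that some tuple makes every thread stuck is at most
$$|\Lambda|^{f+1}\Big(\frac{2fQ}{\mu}\Big)^f\Big(\frac{6\mu\sqrt d}{h}\Big)^{f+1}\le\mu Z^{f+1}=\beta .\qquad∎$$

### A.4 Proof of Lemma 4

**One step.** Fix a phase $n$, and drop its index from $b,A,M,s$. For $0\le\theta\le1$ let
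$$q(\theta)=\theta\langle b+p,s\rangle+\tfrac12\theta^2s^\top As .$$
The Hessian of $\|w\|^3$ is $6$-Lipschitz, and hence so is the Hessian of $\Phi_n$. By (3), together with $\|p\|\le h$ and $\|s\|\le1$,
$$|\Phi_n(w_n+\theta s)-\Phi_n(w_n)-q(\theta)|\le\theta^3\|s\|^3+3h.\tag{4}$$
We have $b+p=-\max\{1,\|\bar s\|\}Ms$ and $A\preceq M-4I$. Therefore
$$q'(\theta)\le-(1-\theta)s^\top Ms-4\theta\|s\|^2\le0 .$$
Integrating and using (4), we obtain for $0\le\theta\le\theta'\le1$
$$\Phi_n(w_n+\theta s)\le\Phi_n(w_n)-\big(\theta-\tfrac12\theta^2\big)s^\top Ms-\theta^2\|s\|^2+3h,\tag{5}$$
$$\Phi_n(w_n+\theta's)\le\Phi_n(w_n+\theta s)+2+6h.\tag{6}$$

**One refresh.** If $\ell_{n+1}>0$, then $S_n(w_{n+1})>1$. Since $C_{n+1}(w_{n+1})=F(w_{n+1})$, part 2 of Lemma 5 gives
$$\Phi_{n+1}(w_{n+1})\le\Phi_n(w_{n+1})-\ell_{n+1}/3.\tag{7}$$
Thus admitting a new oracle answer never raises the surrogate at the current point, whatever the oracle error.

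**Part 1.** Choose phases $n\le n'$ with $n\le u\le n+1$ and $n'\le u'\le n'+1$. Apply (6) in phase $n$, and apply (5) and (7) in all later phases up to $n'$. This gives
$$\Phi_{n'}(W(u'))\le\Phi_n(W(u))+2+6h+3hP\le\Phi_n(W(u))+3 .$$
By parts 1 and 3 of Lemma 5, $F(W(u'))\le F(W(u))+1+3+11$.

**Part 2.** Set $\ell_P=0$ and $\Phi_P=\Phi_{P-1}$, and define
$$e_n=\|s_n\|^2+\tfrac12s_n^\top M_ns_n+\tfrac13\ell_{n+1}.$$
Sum (5) with $\theta=1$ and (7) over all phases. Since $\Phi_0(w_0)=F(0)$ and $\Phi_P\ge\inf F-1$,
$$\sum_{n=0}^{P-1}e_n\le D+1+3hP\le D+2.\tag{8}$$

For an integer $0\le t\le\tau_P$, let $n_t$ be the number of phases $n$ with $\tau_{n+1}<t$. For $t\ge1$,
$$n_{t-1}\le u(t)\le n_t\le P-1,\qquad\tau_{n_t}<t\le\tau_{n_t+1}.$$
In particular $c_{n_t}>0$. Call the phases $n_{t-1},\dots,n_t$ the *window* of $t$. A clock advances by at most $1$ per phase, so $n_1<n_2<\cdots$, and each phase belongs to at most two windows.

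Call a window *quiet* if the sum of $e_n$ over it is at most $1/(28L)$. By (8), at most $56L(D+2)$ windows are not quiet. It remains to show that $W(u(t))$ is $(6,17,k)$-stationary when the window of $t$ is quiet.

*The gradient.* In each phase of a quiet window, $\|s_n\|<1/5$, so $b_n+p=-M_ns_n$. By (3) and Lemma 5, $\|M_n\|\le L+13\le14L$. Hence
$$\|b_n+p\|^2\le14L\,s_n^\top M_ns_n\le28Le_n\le1 ,$$
and so $\|\nabla F(w_n)\|\le1+2h+4$.

The point $W(u(t))$ either is one of these points or lies on a step joining two of them. Along such a step, the gradient differs from the linear interpolation of its endpoint values by at most $\|s_n\|^2/8$. Thus $\|\nabla F(W(u(t)))\|\le6$.

*The Hessian.* Since $c_{n_t}>0$ and $\|s_{n_t}\|<1/2$, we must have $\lambda_{k+1}(A_{n_t})>-5$. Weyl's inequality, (3) and Lemma 5 then give
$$\lambda_{k+1}(\nabla^2F(w_{n_t}))\ge-5-h-8\ge-14 .$$
Let $n$ be any phase in the window. We have $\ell_{n+1}+\dots+\ell_{n_t}\le3/28$, so $S_{n_t}\ge\frac12S_n$ pointwise, and therefore $S_n(w_{n_t})\le2$. By Minkowski's inequality,
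$$\|w_n-w_{n_t}\|\le S_n(w_n)^{1/3}+S_n(w_{n_t})^{1/3}\le3 .$$
Hence $W(u(t))$ is within distance $3$ of $w_{n_t}$, and its Hessian has $\lambda_{k+1}\ge-17$. ∎

## B Proof of Theorem 4

By rescaling, we may take $a=\rho=1$. For $1\le K\le\min\{f,d\}$ and $v\in\mathbb R^K$, define
$$F_v(x)=\sum_{j=1}^K\big(1+\cos(x(j)+v(j))\big),$$
where $x(j)$ is the $j$-th coordinate of $x$. Each $F_v$ satisfies Assumption 1. The gradients of $F_v$ and $F_{v'}$ differ everywhere by at most $\|v-v'\|$, and so do their Hessians.

We use the following known result.

**Impossibility of set agreement [5, 15, 19].** *Let $K\le f<m$, and give every machine an input in $\{0,\dots,K\}$. No deterministic asynchronous protocol tolerating $f$ crashes can ensure both that every normal machine decides on some machine's input and that the normal machines decide on at most $K$ distinct values.*

The result is usually stated for shared memory. It holds for message passing as well, since shared memory can simulate channels.

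The next lemma says that the adversary can steer any $K$ coordinates, each at a time of its choice.

**Lemma 6.** *Fix a deterministic protocol with agreement $\delta$ that tolerates $f$ crashes. Fix times $t_1,\dots,t_K$, not necessarily distinct, and a number $\phi$. Then there are a shift $v$, an execution on $F_v$ and a normal machine whose iterates satisfy*
$$|x^{t_j}(j)+v(j)-\phi|\le2\delta\qquad\text{for all }j\le K .$$

*Proof.* Suppose there are none. Let $R\ge1$ bound the norms of the iterates, and put $J=2K(K+1)R$. We construct a protocol for set agreement in three stages.

*Stage 1.* Each machine represents its input by a standard basis vector of $\mathbb R^{\{0,\dots,K\}}$. It then repeatedly sends its vector to everyone, waits for $m-f$ vectors from the same repetition, and averages them. Any two such averages share at least $m-2f$ terms, so each repetition multiplies the diameter by at most $f/(m-f)<1/2$.

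After a fixed number of repetitions, the resulting probability vectors $z_i$ are pairwise within $\min\{\Delta_g,\Delta_H,\delta\}/J$. Each is supported on values that occur as inputs.

*Stage 2.* Machine $i$ sets
$$v_i(j)=\phi+J\Big(z_i(j)-\frac1{K+1}\Big),\qquad j=1,\dots,K .$$
It runs the learning protocol and answers its own oracle queries with the exact derivatives of $F_{v_i}$. For every normal $i$, this is a legitimate execution on the loss $F_{v_i}$. Hence all normal machines obtain iterates that agree to within $\delta$.

*Stage 3.* Machine $i$ computes $y_i(j)=x_i^{t_j}(j)+v_i(j)-\phi$. It decides on the smallest $j\ge1$ with $y_i(j)>0$, or on $0$ if there is no such $j$.

Every decision is an input. Indeed, if $j\ge1$ is not an input, then $z_i(j)=0$ and $y_i(j)\le R-2KR<0$. If $0$ is not an input, then $z_i(j)\ge1/K$ for some $j\ge1$, and $y_i(j)\ge2R-R>0$.

Now suppose the normal machines decide on all $K+1$ values. Let machine $i$ decide on $0$, so that $y_i(j)\le0$ for all $j$. For each $j\ge1$, some normal machine $i'$ has $y_{i'}(j)>0$, and $|y_i(j)-y_{i'}(j)|\le2\delta$. Hence $|y_i(j)|\le2\delta$ for all $j$, contrary to our supposition.

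So at most $K$ values are decided, which contradicts the impossibility of set agreement. ∎

In these executions every machine has exact derivatives of its own local loss, and the local losses can be made arbitrarily close.

**Proof of part 1.** Let $K=(k+1)(B+1)$ and $q=\lfloor T/(B+1)\rfloor$. We may assume $q\ge2$. Split the $K$ coordinates into blocks $1,\dots,B+1$, each of size $k+1$. Assign the time $lq$ to all coordinates in block $l$, and apply Lemma 6 with $\phi=0$. Since $\cos y\ge1-y^2/2$,
$$F_v(x^{lq})\ge(k+1)(2-2\delta^2)\ge2k+\tfrac32,\qquad l=1,\dots,B+1.\tag{9}$$

Next consider any $(\frac12,\frac12,k)$-stationary point $x$, and write $y_j=x(j)+v(j)$. Then $\sum_j\sin^2y_j\le1/4$, so $|\cos y_j|>1/2$ for every $j$. Each coordinate with $\cos y_j>0$ gives a Hessian eigenvalue below $-1/2$, so there are at most $k$ such coordinates. For the others,
$$1+\cos y_j=\frac{\sin^2y_j}{1-\cos y_j}\le\sin^2y_j .$$
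It follows that
$$F_v(x)\le2k+\tfrac14.\tag{10}$$

Suppose that for every $l$, some iterate at a time strictly between $(l-1)q$ and $lq$ is $(\frac12,\frac12,k)$-stationary. By (9) and (10), the loss rises by at least $5/4$ from that time to time $lq$. This gives $B+1$ disjoint setbacks of height $1$. Otherwise, for some $l$, all of these $q-1$ consecutive iterates fail to be stationary.

**Proof of part 2.** Assign one coordinate to each prescribed time, and apply Lemma 6 with $\phi=\pi/2$. Since $2\delta\le1$, at each of these times one partial derivative has absolute value at least $\cos1>1/2$. ∎

## C Proof of Proposition 1

We use the units of Appendix A. Each committee member searches on its own, starting from $0$. Given the oracle answer $(g,H)$, it acts as follows.

- If $\|g\|>1$, it moves by $-g/(L\|g\|)$.
- Otherwise, if $\lambda_1(H)<-4$, it moves by a corresponding unit eigenvector.
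- Otherwise, it stops.

A move of the first kind decreases $F$ by at least $(\frac{29}{30}-\frac12)/L$. A move of the second kind decreases $F$ by at least $\frac{119}{60}-\frac{31}{30}-\frac16$. Both amounts exceed $1/(3L)$, so the search stops within distance $3LD$ of the origin.

The machines now run steps 1–3 of $\mathsf{Blend}$ on the points found, with a different echo rule. A machine echoes a point if it has norm at most $3LD$ and the machine's own oracle there gives $\|g\|\le2$ and $\lambda_1(H)\ge-5$. The point of a normal member passes the test of every normal machine, and every delivered point is $(3,6,0)$-stationary.

As shown in Appendix D, some weight $\alpha_j$ equals $1$, and every point with positive weight is eventually delivered. The machines output (1) with $B=f$, with $\tau_P^j=(T+1)\alpha_j$, and with $W^j$ constantly equal to the point of member $j$.

Outside at most $f$ cut points, each iterate is a delivered point. The iterates are Lipschitz functions of the weights, so a sufficiently small precision in step 3 gives agreement $\delta$. ∎

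## D Proof of Lemma 1

Some committee member is normal, and all normal machines echo its value. Thus every $V_i$ becomes nonempty. Any set sent by a normal machine is contained in every normal $V_i$ within $O(1)$ rounds, so both exchanges finish.

In the first exchange, each normal machine accepts sets from at least $m-2f\ge f+1$ normal machines. By averaging, the set of some normal machine is accepted by at least $f+1$ normal machines. Fix a member $j^*$ of that set. These $f+1$ machines all include $j^*$ in their second message.

In the second exchange, each normal machine accepts sets from all but $f$ machines. It therefore accepts a set containing $j^*$, and so it has delivered the value of $j^*$. All normal inputs for $j^*$ in step 3 are thus $1$, and $\alpha_{j^*}=1$ at every normal machine.

If $\alpha_j>0$ at some normal machine, then some normal machine had input $1$ for $j$. All normal machines then deliver the same $\hat z_j$, so step 4 finishes. This proves termination and the bound on rounds. So far we have used only that the values of normal members are echoed by all normal machines.

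Each delivered value lies in $\mathcal X$ and is within $\eta$ of some normal input. It is therefore within $2\eta$ of every normal input. This proves properties 1 and 3.

Finally, the weight vectors of two normal machines differ by at most $\zeta/4$ in $\ell_1$, and each has sum at least $1$. After normalization they differ by at most $\zeta/2$. Hence $\|y_i-y_{i'}\|\le(\zeta/2)(2\eta)\le\zeta$, which is property 2. ∎
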